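# A Short Proof of Near-optimality for Auxiliary Task Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks can supply a prior for a main task that has few labels, and the quality of this prior depends on how the tasks are weighted. Shi, Hoffman, Saenko, Darrell and Xu proved that the weights minimizing a surrogate objective are nearly optimal in KL divergence from the true prior. In this work, we give a short proof of their theorem under the same assumptions. We observe that, at its minimizer, the surrogate bounds the true objective from above, up to a fixed shift. This leaves a single error term, which is controlled by a function of one variable. The argument recovers the original bound with its constants and gives a smaller bound along the way. An example with two auxiliary tasks shows that the smaller bound is tight up to a factor of $9/e$.

## 1 Introduction

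A learner with a good prior needs less data than a learner with a poor one [1]. When labels for a task are scarce, a common way to obtain such a prior is to train jointly with auxiliary tasks. One must then decide how much weight each auxiliary task should receive.

Several methods choose the weights by comparing gradients [4, 7, 9]. Among them, ARML, due to Shi et al. [9], aims to bring the prior defined by the weighted tasks close to the true prior of the main task. Since the true prior is unknown, their divergence is replaced by a surrogate objective. The main theorem of [9] says that little is lost in this replacement. Its proof, the only earlier one we know of, places the surrogate between two envelopes. It bounds the divergence separately at the true and the surrogate minimizers, compares the envelopes at these two points, and estimates three resulting error terms.

In this work, we prove the theorem from one observation: *at its own minimizer, the surrogate can only overestimate the true objective*, after a fixed shift. Nothing therefore has to be estimated at the surrogate minimizer. After the same preliminary decomposition, the fourteen displayed steps of the original proof are replaced by two, and the resulting bound is stronger. We use no result of [9] without proving it, and the only outside tool is Jensen's inequality.

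## 2 Near-optimal Task Weights through a One-sided Comparison

Consider a main task with data $\mathcal T_m$, auxiliary tasks with data $\mathcal T_{a_1},\dots,\mathcal T_{a_K}$, and a shared parameter $\theta$. In this section we recall the two objectives of [9], state the theorem informally, and explain the idea of the proof.

### 2.1 What Does the Surrogate Cost?

For task weights $\alpha=(\alpha_1,\dots,\alpha_K)$, define the probability densities

$$
p^m(\theta)\propto p(\mathcal T_m\mid\theta),\qquad
p_\alpha(\theta)\propto\prod_{k=1}^K p(\mathcal T_{a_k}\mid\theta)^{\alpha_k},\qquad
p^J_\alpha(\theta)\propto p^m(\theta)\,p_\alpha(\theta).
$$

Let $p^*$ be the true prior. The true objective and its surrogate are

$$
KL_\alpha=D_{\mathrm{KL}}(p^*\,\|\,p_\alpha),\qquad
f(\alpha)=E_{\theta\sim p^J_\alpha}\log\frac{p^m(\theta)}{p_\alpha(\theta)}.
$$

Over the admissible weights, let $\alpha^*$ minimize $KL_\alpha$ and let $\hat\alpha$ minimize $f(\alpha)$. The cost of using the surrogate is $KL_{\hat\alpha}-KL_{\alpha^*}$.

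**Theorem 1** (Shi et al. [9], informal version). *Suppose that $p^*$ is supported on a small set $S$ and that $KL_{\alpha^*}$ is small. If the overlap $\gamma=\max_\alpha\int_{\theta\notin S}p^m p_\alpha\,d\theta$ is also small, then*

$$
KL_{\alpha^*}\le KL_{\hat\alpha}\le KL_{\alpha^*}+C\gamma^2-C'\gamma^2\log\gamma .
$$

Appendix A contains the exact hypotheses, the constants and the complete proof.

### 2.2 Our Approach

As in [9], we split the expectation defining $f$ according to whether $\theta\in S$. This writes $f(\alpha)$ as a weighted average of an inside value $x_\alpha$, which is $KL_\alpha$ plus a constant, and an outside value $y_\alpha$. The outside value could mislead the optimization in two ways:

- **Underestimation (P1):** it could make $\hat\alpha$ look better than it is.
- **Overestimation (P2):** it could make $\alpha^*$ look worse than it is.

**Underestimation (P1).** This never happens. The hypotheses provide a threshold that is at least $f(\alpha^*)$ and at most every outside value. So the average $f(\hat\alpha)$ is at most its outside value, and must be at least its inside value. Hence $x_{\hat\alpha}\le f(\hat\alpha)\le f(\alpha^*)$.

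**Overestimation (P2).** The whole cost is now at most $f(\alpha^*)-x_{\alpha^*}$. This is the probability of falling outside $S$, multiplied by $y_{\alpha^*}-x_{\alpha^*}$. One number $s\le\gamma^2$ controls both factors. The first is at most a constant times $s$, and the second is at most a constant plus $\log(1/s)$. Their product gives the bound.

## 3 The Bound is Tight up to a Constant

We next ask how much the short argument loses. Appendix B constructs a problem with two auxiliary tasks and a parameter $\epsilon$, which satisfies every hypothesis of the theorem when $\epsilon$ is small. Table 1 compares the actual cost with the two bounds.

*Table 1: Limits as $\epsilon\to0$, in units of $\epsilon^2\log(1/\epsilon)$.*

| Actual cost $KL_{\hat\alpha}-KL_{\alpha^*}$ | Bound proved here | Bound of [9] |
|:---:|:---:|:---:|
| $4$ | $36/e\approx13.2$ | $45$ |

Thus the explicit bound of Appendix A becomes false if it is multiplied by any universal constant smaller than $e/9$.

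## 4 Related Work

**The Original Proof.** The theorem, its assumptions, the split along $S$ and the two Jensen bounds are due to Shi et al. [9]. Their proof also uses the monotonicity of $t\log(c/t)$, and it bounds the inside value at $\hat\alpha$ by a constant threshold. We instead compare that value with $f(\hat\alpha)$ itself, which removes the error term at $\hat\alpha$. We also keep the error at $\alpha^*$ in one piece. The later passage in [9] from $f$ to a gradient-matching objective is a separate argument, which we do not revisit.

**Choosing Task Weights.** Auxiliary tasks have been weighted by the cosine similarity [4] or the inner product [7] of gradients. Guarantees for weighted training have been given in terms of a task distance [2] and for linear models [8]. These works study objectives other than $f$. The density $p_\alpha$ is a logarithmic pool [5], and other rules for choosing the weights of such a pool are discussed in [3].

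**Majorization.** Minimizing an upper bound in order to control an objective is the principle behind MM algorithms [6], and our step (P1) follows this familiar pattern. Here the upper bound is needed only at $\hat\alpha$, and it need not be exact at $\alpha^*$.

## 5 Conclusion

We have given a short proof of the near-optimality theorem behind ARML. The surrogate cannot underestimate the shifted divergence at its own minimizer, so a single estimate at the true minimizer suffices. This estimate implies the original bound and is tight up to a constant factor.

## Broader Impact

This work makes an existing guarantee easier to verify and changes no algorithm. The assumptions remain idealized, and we do not claim that they hold for deep networks.

## Appendix A: Formal Statement and Proof of Theorem 1

The two assumptions and the constants $C_1,\dots,C_6$ below are those of [9, Appendix A.1]. Let $S$ be the support of $p^*$, let $\bar S$ be its complement, and fix $\theta^*\in S$.

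**Assumption 1.** *The density $p^*$ is uniform on $S$, and $p^m$ and every $p_\alpha$ are constant on $S$.*

Put $z_\alpha=\int_{\bar S}p^mp_\alpha$, $\ \gamma_1=\min_\alpha z_\alpha$, $\ \gamma_2=\max_\alpha z_\alpha$, and

$$
\begin{aligned}
C_1&=\log\frac{p^m(\theta^*)}{p^*(\theta^*)}, & C_2&=p^m(\theta^*), & C_3&=\int_{\bar S}(p^m)^2,\\
C_4&=\max_\alpha\int_{\bar S}p_\alpha^2, & C_5&=C_2C_4e^{C_1}, & C_6&=\sqrt{C_3C_4e^{-C_1}}.
\end{aligned}
$$

As in [9], where their logarithms are taken, the values of the densities on $S$ and the numbers $\gamma_1,\gamma_2,C_3,C_4$ are understood to be positive and finite.

Draw $\theta\sim p^J_\alpha$, and let $w_\alpha\in(0,1)$ be the probability that $\theta\in\bar S$. Let $x_\alpha$ be the value of $\log(p^m/p_\alpha)$ on $S$, and let $y_\alpha$ be its conditional mean given $\theta\in\bar S$. The set $S$ has volume $1/p^*(\theta^*)$, so $KL_\alpha=\log\bigl(p^*(\theta^*)/p_\alpha(\theta^*)\bigr)$ and $\int_Sp^mp_\alpha=C_2e^{-KL_\alpha}$. Therefore

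$$
x_\alpha=KL_\alpha+C_1,\qquad
f(\alpha)=(1-w_\alpha)x_\alpha+w_\alpha y_\alpha,\qquad
w_\alpha\le\frac{z_\alpha}{C_2e^{-KL_\alpha}}=\frac{C_4z_\alpha e^{x_\alpha}}{C_5}. \tag{1}
$$

Given $\theta\in\bar S$, the density of $\theta$ is $p^mp_\alpha/z_\alpha$. The conditional means of $p_\alpha/p^m$ and $p^m/p_\alpha$ are thus at most $C_4/\gamma_1$ and $C_3/z_\alpha$, respectively. Applying Jensen's inequality $E\log X\le\log EX$ to each ratio gives

$$
\tau:=\log\frac{\gamma_1}{C_4}\ \le\ y_\alpha\ \le\ \log\frac{C_3}{z_\alpha}. \tag{2}
$$

From now on, $x,y,z,w$ without subscripts denote the values at $\alpha^*$.

**Assumption 2.** $\ (1-w)\,x+w\log(C_3/z)\le\tau$.

The left side is exactly the quantity written $f_u(e^{-KL_{\alpha^*}})$ in [9].

**Theorem 1** (formal version). *Suppose that Assumptions 1 and 2 hold and that $\gamma_2\le\min(C_3,C_4)/e$. Then*

$$
0\ \le\ KL_{\hat\alpha}-KL_{\alpha^*}\ \le\ \frac{\gamma_1\gamma_2}{C_5}\log\frac{C_3C_4}{\gamma_1\gamma_2}\ \le\ \frac{2\gamma_2^2}{C_5}\log\frac{C_6}{\gamma_2}.
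$$

*Proof.* By (2) and Assumption 2, we have $f(\hat\alpha)\le f(\alpha^*)\le\tau\le y_{\hat\alpha}$. Since $f(\hat\alpha)$ is an average of $x_{\hat\alpha}$ and $y_{\hat\alpha}$ with positive weights, it follows that $x_{\hat\alpha}\le f(\hat\alpha)$. As $\alpha^*$ minimizes $x_\alpha$, we obtain

$$
x\le x_{\hat\alpha}\le f(\alpha^*)\le\tau. \tag{3}
$$

Put $s=C_4ze^{x}$. Then $w\le s/C_5$ by (1), and $0\le y-x\le\log(C_3C_4/s)$ by (2) and (3). Hence

$$
0\le KL_{\hat\alpha}-KL_{\alpha^*}=x_{\hat\alpha}-x\le f(\alpha^*)-x=w(y-x)\le\frac{s}{C_5}\log\frac{C_3C_4}{s}. \tag{4}
$$

The right side is increasing in $s$ on $(0,C_3C_4/e]$. Since $x\le\tau$ and $z\le\gamma_2$, we have $s\le\gamma_1\gamma_2\le\gamma_2^2\le C_3C_4/e$. Replacing $s$ by $\gamma_1\gamma_2$ gives the first upper bound. Increasing it further to $\gamma_2^2$ gives the second, because $e^{C_1}=\int_Sp^m\le1$ implies $C_3C_4\le C_6^2$. $\qquad\blacksquare$

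**Remark.** The last expression in the theorem is the bound of [9], with the constants obtained at the end of their proof. The informal version follows by taking $\gamma=\gamma_2$, $C=(2/C_5)\log C_6$ and $C'=2/C_5$.

## Appendix B: Details of the Example

This appendix verifies Table 1 and is not needed for the proof of Theorem 1.

**Construction.** Let the parameter space consist of three disjoint closed unit intervals, the first of which is $S$. We write a function that is constant on each interval as a triple. For small $\epsilon>0$, put $L=\log(1/\epsilon)$ and

$$
p^*=(1,0,0),\qquad p^m=\frac{(\epsilon,1,0)}{1+\epsilon},\qquad
g_\lambda=\bigl(1,\ 3\epsilon^3e^{-\lambda},\ \epsilon e^{4\epsilon L\lambda}\bigr),\quad 0\le\lambda\le1.
$$

Take the auxiliary likelihoods to be $\sqrt{g_0}$ and $\sqrt{g_1}$. The weights $\alpha=(2-2\lambda,2\lambda)$ range over the simplex used in [9], and we index them by $\lambda$. Then $p_\lambda=g_\lambda/N_\lambda$, where $N_\lambda$ is the sum of the entries of $g_\lambda$. Assumption 1 holds, and $KL_\lambda=\log N_\lambda$. All asymptotics below are as $\epsilon\to0$, uniformly in $\lambda$.

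**The two minimizers.** Direct substitution gives

$$
w_\lambda=\frac{3\epsilon^2}{e^\lambda+3\epsilon^2},\qquad
f(\lambda)=\log\frac{\epsilon}{1+\epsilon}+\log N_\lambda+w_\lambda\,(4L+\lambda-\log3).
$$

Differentiating, and using $w_\lambda'=-w_\lambda(1-w_\lambda)$, we get

$$
\frac{d}{d\lambda}KL_\lambda=(4+o(1))\,\epsilon^2L,\qquad
f'(\lambda)=(4-12e^{-\lambda}+o(1))\,\epsilon^2L.
$$

For small $\epsilon$ the first derivative is positive on $[0,1]$, and the second is negative there because $12/e>4$. So $KL_\lambda$ is minimized at $\lambda=0$ and $f$ at $\lambda=1$. The actual cost is $(4+o(1))\epsilon^2L$.

**The hypotheses and the bounds.** We have

$$
\gamma_1\sim\frac{3\epsilon^3}{e},\quad \gamma_2\sim3\epsilon^3,\quad
C_2=e^{C_1}\sim\epsilon,\quad C_3\sim1,\quad C_4\sim\epsilon^2,\quad C_5\sim\epsilon^4,\quad C_6\sim\sqrt\epsilon.
$$

In particular, $\gamma_2\le\min(C_3,C_4)/e$ for small $\epsilon$. The left side of Assumption 2 is $\log\epsilon+o(1)$, while $\tau=\log\epsilon+\log(3/e)+o(1)$, so Assumption 2 also holds for small $\epsilon$. Substituting into the two bounds of Theorem 1 gives $(36/e+o(1))\epsilon^2L$ and $(45+o(1))\epsilon^2L$, as listed in Table 1.
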